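# Minimax Loss of Decentralized Execution in Two-Team Markov Games With Inexact Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized multi-agent reinforcement learning (MARL) algorithms stop after finitely many consensus steps, so teammates end up with slightly different action-value functions. We ask what is lost when each agent must choose its own action from its own estimate, with shared randomness but no communication. Consider a team of $N$ agents with $A$ joint actions, an opposing team with $B$ joint actions, effective horizon $H$, and estimates of accuracy $\epsilon$. For $\sqrt A\le B\le\exp(40A^{1/40})$, we show that the minimax loss is, up to universal constants,

$$\min\Big\{H,\ \ (\epsilon H^3)^{1/2}\big(N\log A\,\log(AB)\big)^{1/4},\ \ (\epsilon H^5N\log A)^{1/3}\Big\}.$$

For small $\epsilon$ the formula holds down to $B=N\log A$. Without an opponent the loss is only of order $\min\{H,(\epsilon H^3\log A)^{1/2}\}$, so competition makes coordination polynomially harder in the team size. Correlated sampling from a quantal response equilibrium attains all these rates. We also show that the best Lipschitz constant of a map selecting a $\beta$-optimal strategy of a matrix game is of order $\sqrt{\log A\log(AB)}/\beta$.

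## 1 Introduction

In MARL with networked agents, a team learns a joint action-value function by exchanging messages between neighbors. Zhang, Yang, Liu, Zhang and Başar (2018) gave a finite-sample analysis of this setting, both for one cooperative team and for two teams in a zero-sum Markov game. Their analysis allows inexact consensus: agent $i$ finishes with its own function $Q^i$, uniformly close to a common fit. Their algorithms output the mixture $N^{-1}\sum_i\pi_{Q^i}$ of the greedy or equilibrium joint policies of the $Q^i$, and their bound is linear in the consensus error.

This mixture is a distribution over *joint* actions, and no single agent knows it. It can be played if a random agent announces a joint action at every step. Without announcements the outcome can be very different. Suppose two agents earn $1$ when their binary actions match and $0$ otherwise. Let the first estimate prefer $(1,1)$ by $\epsilon$ and the second prefer $(2,2)$ by $\epsilon$. The mixture is optimal. But if each agent plays its own coordinate of its own greedy action, the team earns nothing, however small $\epsilon$ is.

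We therefore ask: *how much must a team lose when its members act on estimates that agree only up to $\epsilon$, and does an opponent change the answer?*

**Main Contribution.** We determine the minimax loss in the two-team setting, jointly in $\epsilon,H,N,A,B$ and without logarithmic gaps (Theorem 4.3). For $N$ agents facing $M$ opponents, all with binary actions, the orders are as follows. Each is capped at $H$, and $M$ is restricted by Assumption 4.2.

| Setting | Minimax loss |
|---|---|
| No opponent | $\sqrt{\epsilon H^3}\,N^{1/2}$ |
| $2\log_2N\le M\le N$, small $\epsilon$ | $\sqrt{\epsilon H^3}\,N^{3/4}$ |
| $M\ge N$, every $\epsilon$ | $\min\{\sqrt{\epsilon H^3}\,N^{1/2}M^{1/4},\ (\epsilon H^5N^2)^{1/3}\}$ |

With announcements the loss is at most $2H\epsilon$ in every row. The first row is a baseline, close to known results on soft-max functions. The other two rows, and especially their lower bounds, are the main results. The same constructions determine the optimal stability of approximate solutions of matrix games (Theorem 4.7).

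**Related Work.** Agents with identical value functions can coordinate by a tie-breaking convention (Boutilier, 1996). Against an opponent, a team also needs shared randomness to attain the value (Schulman and Vazirani, 2017). We grant shared randomness and study differences between the estimates.

The closest sharp result we know is due to Epasto et al. (2020). They show that selecting a $\beta$-optimal entry of a vector of length $A$ has optimal $(\ell_\infty,\ell_1)$-Lipschitz constant of order $(\log A)/\beta$, attained by the exponential mechanism of McSherry and Talwar (2007). This is the case $B=1$ of Theorem 4.7. For games, the quantal response equilibrium (McKelvey and Palfrey, 1995; Cen et al., 2021) is a standard stable substitute for the minimax strategy. Gonzales et al. (2026) prove Lipschitz continuity of a risk-sensitive version. We know of no earlier matching lower bound that involves the number of opposing actions or the number of teammates.

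Our algorithm combines this equilibrium with correlated sampling (Kleinberg and Tardos, 2002), in the form analyzed by Angel and Spinka (2019). Related smoothing and coupling appear in replicable single-agent RL (Karbasi et al., 2023). A union bound over agents would give a factor $N^{1/2}$ where we obtain $N^{1/4}$.

Our lower bounds adapt the fingerprinting method from differential privacy (Bun et al., 2014; Lyu and Talwar, 2024). The product structure of our largest hard instance resembles their composed query families, and the view of query release as a zero-sum game appears in Hsu et al. (2013). We also use Stein's (1986) device of an antisymmetric function of an exchangeable pair. The privacy bounds do not apply directly, since a team outputs a single action, each agent outputs one coordinate of it, and $N$ perturbations act at once.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathcal P(\mathcal X)$ for the distributions on $\mathcal X$. For a matrix $\Gamma$, $\Gamma(\pi,\sigma)$ is the expected payoff and $\operatorname{val}\Gamma=\max_\pi\min_\sigma\Gamma(\pi,\sigma)$. The value is $1$-Lipschitz in the entrywise norm $\|\cdot\|_\infty$. The entrywise inner product of two arrays is $g\cdot w$. Logarithms are natural unless marked, and $\lesssim,\gtrsim,\asymp$ hide universal constants.

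## 2 Problem Formulation

### 2.1 Two-Team Markov Games

Team 1 has $N\ge2$ agents, each with action set $[q]$, where $q\ge2$. Its joint action set is $\mathcal A=[q]^N$, of size $A=q^N$. Team 2 has a joint action set $\mathcal B$ of size $B$, and $B=1$ is the cooperative setting. The state space $\mathcal S$ is finite, and no bound depends on its size.

The average reward of Team 1 lies in $[0,1]$. Team 1 maximizes its discounted sum and Team 2 minimizes it. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The minimax functions $Q^*$ and $V^*$ take values in $[0,H]$ and satisfy $V^*(s)=\operatorname{val}Q^*(s,\cdot,\cdot)$. For a joint policy $\pi$ of Team 1, $V_\pi$ is its value against a best response.

### 2.2 Decentralized Execution

**Definition 2.1 (Execution Rule).** An execution rule consists of a distribution for a seed $\omega$ and measurable maps $f_1,\dots,f_N$. At each step a fresh seed is shown to Team 1 and hidden from Team 2. In state $s$, agent $i$ holding the estimate $Q^i$ plays $f_i(Q^i,s,\omega)\in[q]$.

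Private coins can be included in $\omega$. The rule may depend on $N,q,B,\gamma,\epsilon$ and $\mathcal S$, but not otherwise on the game. It has no memory, so agents cannot use past actions as messages. A rule and a vector of estimates induce a stationary joint policy $\pi$.

**Definition 2.2 (Minimax Loss).** For $\epsilon>0$, let

$$\mathfrak L(\epsilon)=\sup_{\mathcal S}\ \inf_{\text{rules}}\ \sup\ \|V^*-V_\pi\|_\infty .$$

The inner supremum is over games on $\mathcal S$ and estimates with $\max_i\|Q^i-Q^*\|_\infty\le\epsilon$.

## 3 Algorithms

Given $\beta>0$, set $\tau_1=\beta/\log A$ and $\tau_2=\beta/\log(AB)$. For a matrix $Q$, let $(\pi_Q^\beta,\sigma_Q^\beta)$ be the unique saddle point of

$$Q(\pi,\sigma)+\tau_1\operatorname{Ent}(\pi)-\tau_2\operatorname{Ent}(\sigma),$$

where $\operatorname{Ent}$ is the Shannon entropy. This quantal response equilibrium satisfies

$$\pi_Q^\beta(a)\propto e^{Q(a,\sigma^\beta_Q)/\tau_1},\qquad \sigma^\beta_Q(b)\propto e^{-Q(\pi^\beta_Q,b)/\tau_2}.\tag{3.1}$$

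> **Algorithm 1: Coupled Quantal Execution** (agent $i$, state $s$)
>
> **Input:** $Q^i$, $\beta$, and a shared seed of independent $\mathrm{Exp}(1)$ variables $(\xi_a)_{a\in\mathcal A}$.
>
> 1. Compute $\pi^i=\pi^\beta_{Q^i(s,\cdot,\cdot)}$.
> 2. Compute the joint action $\hat a^i=\arg\min_a\xi_a/\pi^i(a)$.
>
> **Output:** The $i$-th coordinate of $\hat a^i$.

## 4 Theoretical Results

The rates are expressed through

$$\Phi_0(x)=\sqrt{x\log A},\qquad \Phi(x)=\min\Big\{\sqrt x\,\big(N\log A\log(AB)\big)^{1/4},\ (xN\log A)^{1/3}\Big\}.$$

### 4.1 Performance of Coupled Quantal Execution

**Theorem 4.1 (Upper Bound).** Suppose $\|Q^i-\bar Q\|_\infty\le\epsilon_i$ for some function $\bar Q$ and some $\epsilon_i>0$. Let $\bar\epsilon=(N^{-1}\sum_i\epsilon_i^2)^{1/2}$ and $\phi=\Phi(\bar\epsilon/H)$. Then Algorithm 1 with $\beta=H\phi$ satisfies

$$\|V^*-V_\pi\|_\infty\le\underbrace{2H\|\bar Q-Q^*\|_\infty}_{\text{Common error}}+\underbrace{5H^2\phi}_{\text{Coordination error}}.$$

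If $B=1$, the same holds with $\phi=\Phi_0(\max_i\epsilon_i/H)$.

The proof is in §5.1. The hypothesis is the one-step computation error assumption of Zhang et al. (2018), with $\bar Q$ the exact minimizer of their last fitting problem. Error common to all agents still enters linearly. Only their disagreement appears under a root.

### 4.2 The Minimax Loss

The competitive lower bounds need the following condition, which holds for example when $B=A$.

**Assumption 4.2 (Size of the Opposing Team).** $N\log A\le B\le\exp(40A^{1/40})$.

**Theorem 4.3 (Minimax Loss of Decentralized Execution).** Let $\epsilon>0$ and $x=\epsilon/H$.

1. If $B=1$, then $\mathfrak L(\epsilon)\asymp\min\{H,H^2\Phi_0(x)\}$.
2. Under Assumption 4.2, if $B\ge\sqrt A$, then $\mathfrak L(\epsilon)\asymp\min\{H,H^2\Phi(x)\}$.
3. Under Assumption 4.2 alone, $\min\{H/N,H^2\Phi(x)\}\lesssim\mathfrak L(\epsilon)\lesssim\min\{H,H^2\Phi(x)\}$.

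*Proof.* The upper bounds follow from Theorem 4.1 with $\bar Q=Q^*$ and from $\mathfrak L\le H$. The lower bounds use random matrix games in which good play forces sensitivity to small perturbations.

**Definition 4.4 (Hard Family).** A $(K,\Lambda,\delta,\eta)$-family, with $\Lambda\ge1$, has a finite set $\mathcal X$ of *plans*, a label $k(p)\in[K]$ for each plan, and a finite set $\mathcal W$ of columns. It has matrices $\Gamma_z\in[-\Lambda,\Lambda]^{\mathcal X\times\mathcal W}$ indexed by a random parameter $z$, and random perturbations $z^1,\dots,z^K$ of $z$. We require:

1) Each pair $(z,z^k)$ is exchangeable, and $\|\Gamma_z-\Gamma_{z^k}\|_\infty\le\delta$.

2) There are strategies $\sigma_z\in\mathcal P(\mathcal W)$, a function $Y(z)\le1$ with $\mathbb EY\ge1/4$, and functions $\Psi_p(z,z')=-\Psi_p(z',z)$ with $|\Psi_p(z,z^{k(p)})|\le3$, such that every plan $p$ satisfies

$$\Delta_z(p):=\operatorname{val}\Gamma_z-\Gamma_z(p,\sigma_z)\ \ge\ Y(z)-\eta^{-1}\,\mathbb E\big[\Psi_p(z,z^{k(p)})\,\big|\,z\big].\tag{4.1}$$

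The next two theorems are proved in §5.2 and §5.3.

**Theorem 4.5 (Reduction).** Suppose a $(K,\Lambda,\delta,\eta)$-family has $K\le N/2$, at most $\max\{2,A^{1/5}\}$ plans, and at most $B$ columns. Then

$$\mathfrak L(\epsilon)\ge\frac{H^2}{6400}\min\Big\{\frac1{4\Lambda H},\ \eta,\ \frac{\epsilon}{2H\delta}\Big\}.$$

**Theorem 4.6 (Three Hard Families).** For positive integers $n,m,K$ and $0<\eta\le1$, the following families exist. Family (c) additionally requires $16Km^4\le2^n$ and $\eta\le\min\{1/100,\sqrt{n/m}\}$.

| Family | Labels | Plans, at most | Columns | $\Lambda$ | $\delta$ |
|---|---|---|---|---|---|
| (a) | $1$ | $2^n$ | $1$ | $1$ | $2\eta/n$ |
| (b) | $K$ | $16K^54^n$ | $2nK$ | $5K$ | $4\eta/(n\sqrt K)$ |
| (c) | $K$ | $4^n$ | $n2^{Km}$ | $36$ | $2\eta/(K\sqrt{nm})$ |

It remains to choose parameters. Each choice below has $x/\delta\ge\eta/4$, so Theorem 4.5 gives $\mathfrak L(\epsilon)\gtrsim\min\{H/\Lambda,H^2\eta\}$.

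For part 1, use family (a) with $n=\max\{1,\lfloor\frac15\log_2A\rfloor\}$ and $\eta=\min\{1,\sqrt{xn}\}$. This lower bound holds for every $B$. If $A$ is bounded by a constant, then so are $N$ and, under Assumption 4.2, $B$. In that case $\Phi\lesssim\Phi_0$, and parts 2 and 3 follow. From now on we assume that $A$ exceeds a large universal constant.

For part 2, set

$$n=\lfloor\tfrac1{10}\log_2A\rfloor,\qquad T=\lfloor\tfrac1{100}\log B\rfloor,\qquad K=\min\{\lfloor N/2\rfloor,T\}.\tag{4.2}$$

Since $B\ge\sqrt A$ and $N\le\log_2A$, we have $n\asymp\log A$, $T\asymp\log(AB)$, $K\asymp N$ and $n2^T\le B$. Assumption 4.2 gives $16T^4\le A^{1/10}/2\le2^n$. Also $4^n\le A^{1/5}$. Hence family (c) meets all size requirements whenever $Km\le T$. Put $m_*=n^{1/3}(xK)^{-2/3}$ and

$$m=\max\big\{1,\lfloor\min\{T/K,m_*\}\rfloor\big\},\qquad \eta=\min\big\{\tfrac1{100},\ \sqrt{n/m},\ (xK)^{1/2}(nm)^{1/4}\big\}.$$

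If $m_*<1$, then $m=1$ and $xK>1$, so $\eta=1/100$. Otherwise $m\le m_*$, which makes the third term in $\eta$ at most the second. Since also $m\ge\frac12\min\{T/K,m_*\}$, we get

$$\eta\gtrsim\min\big\{1,\ \sqrt x\,(KnT)^{1/4},\ (xKn)^{1/3}\big\}\asymp\min\{1,\Phi(x)\}.$$

For part 3, only the case $B<\sqrt A$ remains. There $\Phi(x)\lesssim(x\sqrt N\log A)^{1/2}$. Use family (b) with

$$K=\lfloor N/2\rfloor,\qquad n=\lfloor\tfrac1{20}\log_2A\rfloor,\qquad \eta=\min\{1,(xn\sqrt K)^{1/2}\}.$$

It has $2nK\le N\log A\le B$ columns and, for large $A$, at most $A^{1/5}$ plans. Since $\Lambda\lesssim N$, part 3 follows. ∎

The reason for the gap between parts 1 and 2 is as follows. Without an opponent, an error changes all soft-max probabilities by nearly equal factors, so one small set of bad seeds accounts for all agents together. An opponent can force the team to spread its play over $K$ groups of plans. A small error can then have its whole effect on one group, and different agents can spoil different groups.

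### 4.3 Stable Solutions of Matrix Games

For arbitrary integers $A\ge2$ and $B\ge1$, call a map $\pi:[0,1]^{A\times B}\to\mathcal P([A])$ *$\beta$-optimal* if $\min_bQ(\pi(Q),b)\ge\operatorname{val}Q-\beta$ for every $Q$.

**Theorem 4.7 (Optimal Lipschitz Constant).** Let $B\le\exp(40A^{1/40})$ and $0<\beta\le1/600$. The least Lipschitz constant of a $\beta$-optimal map, from $\|\cdot\|_\infty$ to $\|\cdot\|_1$, is of order

$$\sqrt{\log A\,\log(AB)}\,/\,\beta .$$

The proof is in §5.4. It shows that entropy regularization with two different temperatures is, up to a constant, the most stable way to solve a matrix game approximately.

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.1

**Step (i): Stability.** Let $J(\pi,\pi')=\sum_a(\pi(a)-\pi'(a))\log(\pi(a)/\pi'(a))$ be the symmetrized relative entropy. We use

$$J(\pi,\pi')\ge\|\pi-\pi'\|_1^2,\qquad J(\pi,\pi')\ge4\big\|\sqrt\pi-\sqrt{\pi'}\big\|_2^2.\tag{5.1}$$

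The first bound is Pinsker's inequality. The second follows by applying Cauchy–Schwarz to $\int_{\pi'(a)}^{\pi(a)}t^{-1/2}dt$.

Let $(\pi,\sigma)$ and $(\pi',\sigma')$ solve (3.1) for matrices $Q$ and $Q'$. Put $E=Q-Q'$ and suppose $\|E\|_\infty\le\epsilon$. Substituting (3.1) into $J$, the normalizing constants cancel and we obtain

$$\tau_1J(\pi,\pi')+\tau_2J(\sigma,\sigma')=E(\pi,\sigma')-E(\pi',\sigma).$$

The right-hand side is at most $2\epsilon$, and also at most $\epsilon(\|\pi-\pi'\|_1+\|\sigma-\sigma'\|_1)$. By (5.1), $\epsilon\|\sigma-\sigma'\|_1-\tau_2J(\sigma,\sigma')\le\epsilon^2/(4\tau_2)$. Writing $J=J(\pi,\pi')$, this gives $\tau_1J\le\epsilon\sqrt J+\epsilon^2/(4\tau_2)$, and so $\sqrt J\le\epsilon/\tau_1+\epsilon/(2\sqrt{\tau_1\tau_2})$. Since $\tau_2\le\tau_1$, the two bounds yield

$$\sqrt{J(\pi,\pi')}\le\frac{3\epsilon\sqrt{\log A\log(AB)}}{2\beta},\qquad J(\pi,\pi')\le\frac{2\epsilon\log A}\beta.\tag{5.2}$$

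**Step (ii): Agreement.** Fix a state. Let $\pi^0$ and $\hat a^0$ be computed from $\bar Q$ with the same seed, so that $\hat a^0\sim\pi^0$. Below, maxima and minima range over $0\le i\le N$.

All the $\hat a^i$ equal a given $a$ exactly when $\xi_{a'}\ge\xi_a\max_i[\pi^i(a')/\pi^i(a)]$ for every $a'$, up to null events. This has probability $\big(\sum_{a'}\max_i[\pi^i(a')/\pi^i(a)]\big)^{-1}$. Summing over $a$ gives the bound of Angel and Spinka (2019):

$$\mathbb P(\hat a^0=\dots=\hat a^N)\ge\frac{\sum_a\min_i\pi^i(a)}{\sum_a\max_i\pi^i(a)}.\tag{5.3}$$

Let $g(a)=\max_i|\sqrt{\pi^i(a)}-\sqrt{\pi^0(a)}|$ and $\zeta=\|g\|_2$. Pointwise,

$$\pi^0-2g\sqrt{\pi^0}\le\pi^i\le(\sqrt{\pi^0}+g)^2.$$

By Cauchy–Schwarz, the numerator in (5.3) is at least $1-2\zeta$ and the denominator is at most $(1+\zeta)^2$. So disagreement has probability at most $4\zeta$. By (5.1), (5.2) and $\sum_i\epsilon_i\le N\bar\epsilon$,

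$$4\zeta\le2\Big(\sum_iJ(\pi^i,\pi^0)\Big)^{1/2}\le\min\Big\{\frac{3\bar\epsilon\sqrt{N\log A\log(AB)}}\beta,\ \sqrt{\frac{8N\bar\epsilon\log A}\beta}\Big\}\le3\phi .$$

The last inequality follows by substituting $\beta=H\phi$ and using whichever term attains the minimum in $\Phi$.

For the variant with $B=1$, let $\epsilon=\max_i\epsilon_i$. Every ratio $\pi^i(a)/\pi^0(a)$ lies in $[e^{-2\epsilon/\tau_1},e^{2\epsilon/\tau_1}]$. Then (5.3) bounds the disagreement probability by $4\epsilon/\tau_1=4\phi$.

**Step (iii): Error propagation.** The entropies lie in $[0,\log A]$ and $[0,\log B]$. Hence $\pi^0$ is $(\tau_1\log A+\tau_2\log B)$-optimal for $\bar Q(s,\cdot,\cdot)$. This quantity is at most $2H\phi$, and equals $H\phi$ when $B=1$.

When all agents agree with $\hat a^0$, the team plays $\hat a^0$. Otherwise it loses at most $H$ in $Q^*$. In both variants, therefore, every $s$ and $b$ satisfy

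$$Q^*(s,\pi(\cdot|s),b)\ge V^*(s)-2\|\bar Q-Q^*\|_\infty-5H\phi .$$

Telescoping this inequality along a trajectory, against any opponent, multiplies the error by $\sum_t\gamma^t=H$. ∎

### 5.2 Proof of Theorem 4.5

We first record the consequence of (4.1) that we need.

**Lemma 5.1.** In a hard family, let $h_p(z)\ge0$ be measurable functions with $\sum_ph_p\le1$. Define

$$R=\mathbb E\Big[\sum_ph_p(z)\Delta_z(p)+1-\sum_ph_p(z)\Big],\qquad D=\sum_p\mathbb E\big(h_p(z)-h_p(z^{k(p)})\big)_+ .$$

Then $R+3D/\eta\ge1/4$.

*Proof.* By (4.1) and $Y\le1$, we have $R\ge\mathbb EY-\eta^{-1}\sum_p\mathbb E[h_p(z)\Psi_p(z,z^{k(p)})]$. With $z'=z^{k(p)}$, exchangeability and antisymmetry give

$$\mathbb E[h_p(z)\Psi_p(z,z')]=\tfrac12\mathbb E\big[(h_p(z)-h_p(z'))\Psi_p(z,z')\big]\le3\,\mathbb E\big(h_p(z)-h_p(z')\big)_+ .$$

Summing over $p$ proves the lemma. ∎

**Step (i): The games.** Let $N'=\lfloor N/2\rfloor$, and let $d$ be the normalized Hamming distance on $[q]^{N'}$. By Lemma A.1 there are codewords $c(p)\in[q]^{N'}$, one for each plan, at pairwise distance greater than $1/16$. Call the first $N'$ agents *anchors* and the next $N'$ agents *probes*. A joint action is *valid with plan $p$* if the anchors spell $c(p)$ and the probes also spell $c(p)$. By duplicating columns, we identify $\mathcal W$ with $\mathcal B$.

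Let $\alpha$ be the minimum in the statement of the theorem, and let $\rho=1-2\Lambda\alpha\ge1/2$. Define

$$G_z(a,b)=\begin{cases}\rho+\alpha\big(\Gamma_z(p,b)-\operatorname{val}\Gamma_z\big)&\text{if $a$ is valid with plan $p$},\\0&\text{if $a$ is invalid.}\end{cases}$$

The entries lie in $[0,1]$, and $\operatorname{val}G_z=\rho$.

The Markov game indexed by $z$ has a live state and an absorbing state with zero reward. In the live state, both the reward and the probability of staying alive equal $G_z(a,b)$. Stationary play with $\mathbb EG_z=t$ has return $F(t)=t/(1-\gamma t)$, which increases in $t$. So in the live state $V^*=F(\rho)$ and $Q_z^*=(1+\gamma F(\rho))G_z$.

Since $1+\gamma F(\rho)\le H$, the bound $\|\Gamma_{z'}-\Gamma_z\|_\infty\le\delta$ implies $\|Q^*_{z'}-Q^*_z\|_\infty\le2H\alpha\delta\le\epsilon$. Thus in game $z$ we may give each agent $i$ the estimate $Q^*_{z_i}$, for any $z_i$ with $\|\Gamma_{z_i}-\Gamma_z\|_\infty\le\delta$. We call such an assignment *admissible*.

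**Step (ii): One-step loss.** Fix a rule, and let $a$ denote its joint action in the live state. Let $\ell$ be the supremum of $\rho-\mathbb E_\omega G_z(a,\sigma)$ over $z$, admissible assignments, and $\sigma\in\mathcal P(\mathcal B)$. If $\sigma$ is a minimax strategy of $\Gamma_z$, every valid action has $G_z(a,\sigma)\le\rho$. Hence every admissible assignment satisfies

$$\mathbb P_\omega(a\text{ is invalid})\le\ell/\rho\le2\ell.\tag{5.4}$$

Now draw $z$ from the family, independently of $\omega$, and give $Q_z^*$ to every agent. Let $\mathcal V$ be the event that the joint action is valid, and let $p_0$ be its plan on that event. By (5.4) and the choice $\sigma=\sigma_z$,

$$\mathbb P(\mathcal V^c)\le2\ell,\qquad \mathbb E[\mathbf 1_{\mathcal V}\Delta_z(p_0)]\le\ell/\alpha .$$

Let $y_\omega(z)$ be the word played by the probes when they all hold $Q^*_z$, and put

$$h_p(z)=\big(1-32\,d(y_\omega(z),c(p))\big)_+ .$$

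At most one $h_p(z)$ is positive, and $h_{p_0}(z)=1$ on $\mathcal V$. We apply Lemma 5.1 for each $\omega$ and average, keeping the names $R$ and $D$ for the averages. Since $\Delta_z\le2\Lambda$,

$$R\le\ell/\alpha+4\Lambda\ell,\qquad D\le2\ell+32\,\mathbb E[\mathbf 1_{\mathcal V}\,\mu],\tag{5.5}$$

where on $\mathcal V$ we define $\mu=\mathbb E\big[d(y_\omega(z),y_\omega(z^{k(p_0)}))\mid z,\omega\big]\in[0,1]$.

To bound $\mu$, consider a second assignment. The anchors, and the leftover agent if there is one, keep $z$. Each probe independently draws a uniform label $k\in[K]$ and then a parameter from the law of $z^k$ given $z$. This assignment is admissible and independent of $\omega$.

Given $(z,\omega)\in\mathcal V$, the probes depart from their coordinates of $y_\omega(z)$ independently. Each draws the label $k(p_0)$ with probability $1/K$, so their departure probabilities sum to at least $N'\mu/K\ge\mu$. Some probe therefore departs with probability at least $1-e^{-\mu}\ge\mu/2$. When this happens the joint action is invalid, because the anchors still spell $c(p_0)$.

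By (5.4), $\mathbb E[\mathbf 1_{\mathcal V}\mu]\le4\ell$, and hence $D\le130\ell$. Lemma 5.1, (5.5) and $\alpha\le\min\{1/(4\Lambda),\eta\}$ now give

$$\tfrac14\le\ell/\alpha+4\Lambda\ell+390\ell/\eta\le392\,\ell/\alpha .$$

**Step (iii): Accumulation over time.** By Step (ii), some game, admissible assignment and stationary opponent have $\mathbb EG_z\le\rho-\alpha/1600$. We have $\rho-\alpha/1600\ge1-3\Lambda\alpha\ge1-1/H$. On $[1-1/H,1]$, the derivative $F'(t)=(1-\gamma t)^{-2}$ is at least $H^2/4$. The loss in the live state is therefore at least

$$F(\rho)-F(\rho-\alpha/1600)\ge\alpha H^2/6400 .\qquad∎$$

### 5.3 Proof of Theorem 4.6

In all three families, $z$ is an array of independent uniform angles and $\theta=\cos z$ entrywise. Each entry of $\theta$ has mean $0$, mean absolute value $2/\pi$, and second moment $1/2$.

For $\lambda\in(0,1]$, a *$\lambda$-move* of a coordinate adds $\pm2\arcsin\lambda$ to its angle, with a fair random sign. Moving coordinates chosen independently of $z$ produces an exchangeable pair. We write $\theta'$ for the perturbed array. At a moved coordinate,

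$$|\theta-\theta'|\le2\lambda,\qquad \mathbb E[\theta-\theta'\mid z]=2\lambda^2\theta.\tag{5.6}$$

We also use the multisets $\mathcal U_m\subset\{\pm1\}^m$ of Lemma A.2.

**Family (a).** Let $\theta\in[-1,1]^n$. The plans are $v\in\{\pm1\}^n$, and $\Gamma_z(v)=v\cdot\theta/n$. The perturbation is an $\eta$-move of one uniformly random coordinate, so $\delta=2\eta/n$. Take

$$Y=\operatorname{val}\Gamma_z=\|\theta\|_1/n,\qquad \Psi_v=v\cdot(\theta-\theta')/(2\eta).$$

By (5.6), $|\Psi_v|\le1$ and $\mathbb E[\Psi_v\mid z]=\eta\,\Gamma_z(v)$. Thus (4.1) holds with equality, and $\mathbb EY=2/\pi$.

**Family (b).** Let $\theta\in[-1,1]^{n\times K}$. A plan is a tuple

$$p=(k,v,u,v')\in[K]\times\{\pm1\}^n\times\mathcal U_K\times\{\pm1\}^n,$$

with label $k$. It defines the array $g_p=\sqrt{3K}\,v'u^\top\in\mathbb R^{n\times K}$. The columns are the $2nK$ arrays $w=\pm nKe_{jl}$, where $e_{jl}$ is a unit array. Set

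$$\Gamma_z(p,w)=\frac1n\sum_jv_jw_{jk}+\frac{g_p\cdot(\theta-w)}{nK}.$$

Then $|\Gamma_z|\le K+2\sqrt{3K}\le5K$. The perturbation $z^k$ is an $\eta$-move of coordinate $(j,k)$, with $j$ uniform. It changes each entry by at most $2\eta\sqrt{3K}/(nK)\le4\eta/(n\sqrt K)$.

Let the maximizer draw $k$ and $u$ uniformly and set $v_j=\operatorname{sgn}\theta_{jk}$. By Lemma A.2, applied to each row of $\operatorname{sgn}\theta$, it can choose the conditional means of the $v_j'$ given $u$ so that $\mathbb Eg_p=\operatorname{sgn}\theta$. The terms in $w$ then cancel in expectation, so

$$\operatorname{val}\Gamma_z\ge Y:=\|\theta\|_1/(nK),\qquad \mathbb EY=2/\pi .$$

Let $\sigma_z$ put mass $(1\pm\theta_{jl})/(2nK)$ on $\pm nKe_{jl}$. Its mean is $\theta$, so $\Gamma_z(p,\sigma_z)=n^{-1}\sum_jv_j\theta_{jk}$. Take $\Psi_p=\sum_jv_j(\theta_{jk}-\theta'_{jk})/(2\eta)$. By (5.6), $|\Psi_p|\le1$ and $\mathbb E[\Psi_p\mid z]=\eta\,\Gamma_z(p,\sigma_z)$. This proves (4.1).

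**Family (c).** Let $\theta\in[-1,1]^{n\times K\times m}$, with slices $\theta_j\in\mathbb R^{K\times m}$ and $\theta_{jk}\in\mathbb R^m$. A plan is a tuple $p=(k,u,v)\in[K]\times\mathcal U_m\times\{\pm1\}^n$, with label $k$. There are at most $16Km^42^n\le4^n$ plans. A column is a pair $(j,w)\in[n]\times\{\pm1\}^{K\times m}$, and $w_k$ denotes the $k$-th row of $w$.

Let $\operatorname{clip}$ be truncation to $[-20,20]$, so that $|t-\operatorname{clip}t|\le t^2/80$. Set

$$\Gamma_z(p,(j,w))=\sqrt3\,v_j\operatorname{clip}\Big(\frac{u\cdot w_k}{\sqrt m}\Big)-\frac{w\cdot\theta_j}{Km}.$$

Then $|\Gamma_z|\le20\sqrt3+1\le36$. Let $\lambda=\eta\sqrt{m/n}\le1$. To form $z^k$, independently for every $j$ make a $\lambda$-move of one uniformly random coordinate of $z_{jk}$. A column involves only one $j$, so each entry changes by at most $2\lambda/(Km)=2\eta/(K\sqrt{nm})$. We verify (4.1) in three steps.

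**Step (i): The value.** By Lemma A.2, choose $y_{jk}:\mathcal U_m\to[-1,1]$ with $\sqrt{3m}\,\mathbb E_u[y_{jk}(u)u]=\theta_{jk}$. Let the maximizer draw $k$ and $u$ independently and uniformly, and then draw $v_j$ with mean $y_{jk}(u)$. Without clipping, the expected payoff against every column would be zero. Since $\mathbb E_u(u\cdot w_k)^2=m$, clipping costs at most $\sqrt3/80$. Hence

$$\operatorname{val}\Gamma_z\ge-\sqrt3/80.\tag{5.7}$$

**Step (ii): The opponent's strategy.** Define

$$\hat\theta_j(k,u)=\frac{u\cdot\theta_{jk}}{\sqrt m},\qquad r_p=\frac1n\sum_jv_j\hat\theta_j(k,u),\qquad W=\max_{k,u}\frac1n\sum_j\hat\theta_j(k,u)^2 .$$

Under $\sigma_z$, let $j$ be uniform and let the entries of $w$ be independent signs with $\mathbb Ew=\theta_j$. Given $j$, the variable $u\cdot w_k/\sqrt m$ has mean $\hat\theta_j(k,u)$ and variance at most $1$. With $Y_0=\|\theta\|_2^2/(nKm)\le1$, it follows that

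$$\Gamma_z(p,\sigma_z)\le\sqrt3\,r_p+\frac{\sqrt3(1+W)}{80}-Y_0.\tag{5.8}$$

For fixed $(k,u)$, the variables $\hat\theta_j$ are independent. By Hoeffding's lemma, $\mathbb Ee^{t\hat\theta_j}\le e^{t^2/2}$ for all $t$. Averaging over a centered Gaussian $t$ of variance $1/2$ gives $\mathbb Ee^{\hat\theta_j^2/4}\le\sqrt2$. There are at most $2^n$ pairs $(k,u)$, so Jensen's inequality yields $e^{n\mathbb EW/4}\le2^{3n/2}$. Thus

$$\mathbb EW\le6\log2<5.\tag{5.9}$$

**Step (iii): A bounded antisymmetric statistic.** For $p=(k,u,v)$, let

$$X_j=\frac{v_j\,u\cdot(\theta_{jk}-\theta'_{jk})}{2\lambda},\qquad \Psi_p=\sqrt3\,\operatorname{Im}\prod_{j=1}^n\Big(1+\frac{\mathrm iX_j}{\sqrt n}\Big),$$

where $\mathrm i=\sqrt{-1}$. We use this product in place of the sum $\sum_jX_j/\sqrt n$ because truncating the sum would lose a logarithmic factor.

Swapping $z$ and $z'$ conjugates the product, so $\Psi_p$ is antisymmetric. For $z'=z^k$ we have $|X_j|\le1$, so $|\Psi_p|\le\sqrt3(1+1/n)^{n/2}\le\sqrt{3e}<3$.

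Given $z$, the $X_j$ are independent. By (5.6),

$$\mu_j:=\frac{\mathbb E[X_j\mid z]}{\sqrt n}=\frac\eta n\,v_j\hat\theta_j(k,u),\qquad|\mu_j|\le\frac1{\sqrt n}.$$

Therefore $\mathbb E[\Psi_p\mid z]=\sqrt3\operatorname{Im}P(1)$, where $P(t)=\prod_j(1+\mathrm it\mu_j)$.

We have $P(0)=1$ and $P'(0)=\mathrm i\eta r_p$. For $t\in[0,1]$, every subproduct of $P(t)$ has modulus at most $\sqrt e$. Hence, by Cauchy–Schwarz, $|P''(t)|\le\sqrt e(\sum_j|\mu_j|)^2\le2\eta^2W$. Taylor's theorem gives

$$\eta^{-1}\mathbb E[\Psi_p\mid z]\ge\sqrt3\,(r_p-\eta W).\tag{5.10}$$

Combining (5.7), (5.8) and (5.10) proves (4.1) with

$$Y=Y_0-\frac{\sqrt3(2+W)}{80}-\sqrt3\,\eta W\le1 .$$

Finally, (5.9) and $\eta\le1/100$ give $\mathbb EY\ge\frac12-\frac{7\sqrt3}{80}-\frac{\sqrt3}{20}>\frac14$. ∎

### 5.4 Proof of Theorem 4.7

The map $Q\mapsto\pi_Q^{\beta/2}$ is $\beta$-optimal by Step (iii) of §5.1. By (5.1) and (5.2), its Lipschitz constant is at most $3\sqrt{\log A\log(AB)}/\beta$.

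Conversely, let $\pi$ be $\beta$-optimal and $L$-Lipschitz. Take a hard family with $K=1$, $\Lambda\le36$, at most $A$ plans and at most $B$ columns. Duplicate rows and columns of $\frac12+8\beta\Gamma_z$ to obtain $Q_z\in[0,1]^{A\times B}$. Let $h_p(z)$ be the mass that $\pi(Q_z)$ puts on the copies of $p$.

In Lemma 5.1, $\beta$-optimality gives $R\le1/8$, and the Lipschitz property gives $D\le4L\beta\delta$. Hence

$$L\ge\frac{\eta}{96\beta\delta}.$$

Family (a) with $n=\lfloor\log_2A\rfloor$ gives $L\gtrsim(\log A)/\beta$. This suffices if $B\le A$ or if $A$ is bounded. Otherwise use family (c) with $n$ and $T$ as in (4.2), $K=1$, $m=T$, and any permitted $\eta$. The size requirements hold as checked after (4.2), and $\eta/\delta=\sqrt{nT}/2\asymp\sqrt{\log A\log(AB)}$. ∎

## 6 Conclusions

We determined the loss of a team whose members act without communication on value functions that agree only approximately. The loss grows as a root of the disagreement. An opponent adds polynomial dependence on the sizes of both teams and creates a cube-root regime. One simple rule is optimal in all the cases covered.

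The lower bounds are worst-case over estimates of a given accuracy. They do not assert that a particular consensus algorithm produces such estimates, and a team that reaches exact agreement avoids the coordination error. Two cases remain open. For $B<\sqrt A$, our bounds are shown to match only while the loss is $O(H/N)$. We have also not treated rules with memory, which could use observed actions as a channel.

## Appendix A: Auxiliary Results

Both lemmas are standard. The first is the Gilbert–Varshamov bound. The second combines limited independence (Alon et al., 1986) with the fourth moment method (Berger, 1997).

**Lemma A.1 (Codes).** For $N'=\lfloor N/2\rfloor$, the set $[q]^{N'}$ contains at least $\max\{2,A^{1/5}\}$ words at pairwise normalized distance greater than $1/16$.

*Proof.* Let $h_2$ be the binary entropy function, so that $h_2(1/16)+1/16<2/5$. A ball of normalized radius $1/16$ has at most $2^{h_2(1/16)N'}q^{N'/16}\le q^{2N'/5}$ points. Greedy selection therefore finds at least $q^{3N'/5}$ words. Since $N'\ge N/3$, their number is an integer that is at least $A^{1/5}>1$. ∎

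**Lemma A.2 (Sign Vectors).** For each $m\ge1$ there is a multiset $\mathcal U_m\subset\{\pm1\}^m$ of size at most $16m^4$ whose uniformly random element $u$ has unbiased, $4$-wise independent coordinates. For every $\theta\in[-1,1]^m$, some $y:\mathcal U_m\to[-1,1]$ satisfies $\sqrt{3m}\,\mathbb E[y(u)u]=\theta$.

*Proof.* Take a field of characteristic two with between $m$ and $2m$ elements. Evaluate a uniformly random polynomial of degree at most three at $m$ distinct points, and apply a balanced map to $\{\pm1\}$. This gives $\mathcal U_m$.

For $t\in\mathbb R^m$, we have $\mathbb E(u\cdot t)^2=\|t\|_2^2$ and $\mathbb E(u\cdot t)^4\le3\|t\|_2^4$. Hölder's inequality then gives $\mathbb E|u\cdot t|\ge\|t\|_2/\sqrt3$. The vectors $\sqrt{3m}\,\mathbb E[y(u)u]$ with $|y|\le1$ form a compact convex set with support function

$$\sqrt{3m}\,\mathbb E|u\cdot t|\ge\sqrt m\,\|t\|_2\ge\|t\|_1 .$$

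This set therefore contains $[-1,1]^m$. ∎
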